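\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,pifont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\qdim}{qdim}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Base for Normalizing Products of Determinantal Point
Processes of Bounded Pathwidth, Exactly and Modulo Odd Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

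\begin{document}
\maketitle

\begin{abstract}
We consider the normalizing constant
$\ZZ_{\bp}=\sum_S\prod_i\det(A^i_{S,S})^{p_i}$ of a product of determinantal
point processes, for fixed positive integers $p_i$ with sum $P\ge2$.
Ohsaka and Matsuoka computed it in $w^{\bigO(Pw)}n^{\bigO(1)}$ time for
matrices of treewidth $w$ and asked whether a factor like $2^w$ is possible.
We determine how far the dependence on the \emph{pathwidth} $w$ can be improved.
\begin{itemize}
\item The exact value can be computed with factor $4^{Pw}$. A smaller base is
possible if and only if \#3-SAT parameterized by pathwidth has a base smaller
than $2$. This remains true for positive definite matrices of \emph{bandwidth}
$w$, including powers of a single matrix.
\item Modulo an odd prime $\ell$, symmetric matrices admit a smaller base, which
we determine for all exponents. It is optimal in the same sense, relative to
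\#3-SAT modulo $\ell$. For $m$ distinct matrices it is $(2+2\cos(\pi/\ell))^m$.
For $\sum_S\det(A_{S,S})^2$ it is $9$ modulo $3$ and $5$ modulo $5$, against
$16$ for the exact value.
\end{itemize}
The lower bounds carry over to treewidth, where they are attained modulo $3$.
We also find the optimal bases for nonsymmetric matrices.
\end{abstract}

\section{Introduction}

A \emph{determinantal point process} (DPP) with kernel $A$ draws a set
$S\subseteq[n]$ with probability proportional to $\det(A_{S,S})$
\citep{KT12}. Multiplying DPPs is a way to impose constraints or to strengthen
the preference for diverse sets. Given $n\times n$ matrices $A^1,\dots,A^m$ and
fixed positive integers $\bp=(p_1,\dots,p_m)$, the resulting \emph{product DPP}
($\Pi$-DPP) has normalizing constant
\[
\ZZ_{\bp}(A^1,\dots,A^m)\triangleq\sum_{S\subseteq[n]}\prod_{i\in[m]}
\det(A^i_{S,S})^{p_i}.
\]
The case $m=1$ is the \emph{exponentiated DPP} (E-DPP). We put
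$P\triangleq\sum_ip_i$ and assume $P\ge2$ throughout, since for $P=1$ the sum
is $\det(A^1+I)$.

\citet{OM21} proved two results from which we start. First,
$\sum_S\det(A_{S,S})^2$ is hard to compute even modulo $3$. Second, $\ZZ_{\bp}$
can be computed in $w^{\bigO(Pw)}n^{\bigO(1)}$ time when the nonzero entries form
a graph of treewidth $w$. This covers the banded kernels used in change-point
detection \citep{ZO16}. Their second open question asks for a small exponential
factor such as $2^w$. We address its sharp form.

\begin{framed}
\centering\emph{What is the least $c$ for which $\Pi$-DPPs of width $w$ can be
normalized in $c^w\cdot\mathrm{poly}$ time?}
\end{framed}

\subsection{Our Contributions}

The \emph{optimal base} of a problem is the infimum of the $c\ge1$ for which it
can be solved in $c^w|\mathcal I|^{\bigO(1)}$ time, given an input $\mathcal I$
and a path decomposition of width $w$. Let $2^{\gamma_0}$ be the optimal base of
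counting the satisfying assignments of a 3-CNF formula (\#3-SAT), where the
decomposition is of the primal graph. Let $2^{\gamma_\ell}$ be that of counting
them modulo $\ell$. Dynamic programming shows $\gamma_0,\gamma_\ell\le1$. The
\emph{primal pathwidth SETH} (pw-SETH) of \citet{Lam25} says that deciding 3-SAT
has optimal base $2$. It implies $\gamma_0=1$, and its randomized version implies
$\gamma_\ell=1$ (Remark~\ref{rem:iso}). Our theorems are stated in terms of
$\gamma_0$ and $\gamma_\ell$ and assume no hypothesis.
Table~\ref{tab} gives examples.

\subsection*{Contribution 1: Exact Computation
(Sections~\ref{sec:lower} and~\ref{sec:upper})}

\paragraph{\xmark\ The Base Is $4^P$, Even for Banded Matrices.}
We prove that the optimal base of $\ZZ_{\bp}$ equals $(4^P)^{\gamma_0}$
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). It does not decrease when the
matrices are positive definite and $w$ is their bandwidth. Thus, under the
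pw-SETH, $\sum_S\det(A_{S,S})^2$ has no algorithm with factor $(16-\epsilon)^w$,
whether $w$ is bandwidth, pathwidth or treewidth. A factor of $2^w$ would give
$\gamma_0\le1/4$.

\subsection*{Contribution 2: Computation Modulo an Odd Prime
(Sections~\ref{sec:lower} and~\ref{sec:upper})}

Modulo an odd prime $\ell$ we may assume $1\le p_i\le\ell-1$, by Fermat's little
theorem. Define $\beta_\ell(\bp)\triangleq\prod_i\beta_\ell(p_i)$, where
\[
\beta_\ell(p)\triangleq
\begin{cases}
\displaystyle\prod_{j=1}^{p}\Bigl(2+2\cos\frac{(2j-1)\pi}{\ell}\Bigr)
 &\text{if }p\le\frac{\ell-1}2,\\[3ex]
\ell\cdot\beta_\ell\bigl(p-\frac{\ell-1}2\bigr)&\text{otherwise.}
\end{cases}
\]

\paragraph{\cmark\ Every Odd Prime Gives a Speedup.}
For symmetric integer matrices, $\ZZ_{\bp}\bmod\ell$ can be computed with factor
$(\beta_\ell(\bp)+\epsilon)^w$ for every $\epsilon>0$. Note that
$\beta_\ell(\bp)<4^P$. Modulo $3$ the same base is achieved on tree
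decompositions (Theorem~\ref{thm:tree}).

\paragraph{\xmark\ The Speedup Is the Best Possible.}
The optimal base equals $\beta_\ell(\bp)^{\gamma_\ell}$, even for positive
definite matrices. It is not monotone in the prime or in the exponent. The same
construction shows, unconditionally, that any summary of one side of a separator
of size $w$ needs $\beta_\ell(\bp)^w/w^{\bigO(1)}$ bits
(Corollary~\ref{cor:summary}). It also extends the hardness of E-DPPs modulo $3$
to a dichotomy for all odd primes and all exponents (Corollary~\ref{cor:dich}).

\subsection*{Contribution 3: Extension to Nonsymmetric Matrices
(Section~\ref{sec:nonsym})}

For arbitrary integer matrices, the optimal base modulo $\ell$ is given by a
different product of cosines (Theorem~\ref{thm:nonsym}). Symmetry therefore
changes the optimal base modulo a prime, but not over the rationals.

\begin{table}[t]
\centering
\caption{The optimal base is the entry raised to the power $\gamma_0$ (exact) or
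$\gamma_\ell$ (modulo $\ell$). Decimals are rounded.}
\label{tab}
\smallskip
\begin{tabular}{|l|l|c|c|c|c|}
\hline
\textbf{summand}&\textbf{matrices}&\textbf{exact}&\textbf{mod 3}&
\textbf{mod 5}&\textbf{mod 7}\\\hline
$\det(A_{S,S})\det(B_{S,S})$&positive definite&16&9&13.09&14.45\\
$\det(A_{S,S})^2$&positive definite&16&9&5&9.30\\
$\det(A_{S,S})^3$&positive definite&64&polynomial time&18.09&7\\
$\det(A_{S,S})^4$&positive definite&256&9&25&26.61\\\hline
$\det(A_{S,S})\det(B_{S,S})$&arbitrary&16&16&16&16\\
$\det(A_{S,S})^2$&arbitrary&16&9&13.09&14.45\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Normalizing a product of two DPPs is \#P-hard \citep{Gur05,Gil14}. It has an
FPRAS for two positive semi-definite kernels \citep{CL26}, whereas three kernels
\citep{OM21} or a large exponent \citep{Ohs22} make it inapproximable. The
hardness modulo $3$ in \citet{OM21} rests on an identity of \citet{Kog96} and
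concerns matrices that need not be symmetric. We know of no published lower bound
on the base of the exponential for these problems.

Sums of powers of principal minors are written as integrals over an exterior
algebra by \citet{NRR24}. Dynamic programming in such an algebra is the
determinant approach of \citet{BCKN15}, accelerated by \citet{Wlo19}. Our
algorithms for the \emph{exact} value are routine applications of these ideas.
The new parts are the lower bounds and the modular algorithms.

Tight bases for pathwidth go back to \citet{LMS11}, and equivalences between such
bounds to \citet{IY15} and \citet{Lam25}. From \citet{CLN18} we take the idea of
turning a rank bound into a reduction by means of dual bases. They, and
\citet{GMNS22}, found other problems whose base depends on the modulus. Bounds of
this kind were traditionally derived from the Strong Exponential Time Hypothesis.
A refutation of the Exponential Time Hypothesis has now been announced
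\citep{OAI26}, so we give reductions in both directions instead. We are not aware
of a refutation of the pw-SETH.

Our counts use the fusion rule for tilting modules \citep{GM94,AP95}.
\citet{MP99} used it to obtain dimensions of modular irreducible representations,
and our rank computations follow that idea. Growth rates as in
Lemma~\ref{lem:growth} are familiar in this area \citep[see][]{CEO23}.

\section{Preliminaries}

\subsection{Notations}

Logarithms are to base $2$. We write $\ell$ for an odd prime, $\F$ for the field
with $\ell$ elements, and $\K$ for its algebraic closure. Over $\F$ we always
assume $p_i<\ell$. The \emph{graph} of a tuple of matrices joins $u\neq v$ if
some matrix is nonzero at $(u,v)$ or $(v,u)$. The \emph{primal graph} of a
formula joins variables that share a clause. A \emph{path decomposition} of width
$w$ is a sequence of vertex sets (\emph{bags}) of size at most $w+1$ such that
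each edge lies in a bag and each vertex lies in a nonempty interval of bags.
Given one, we greedily assign to each vertex a \emph{slot} in $[w+1]$ so that
vertices sharing a bag have different slots.

\subsection{Local Programs}

A \emph{local program} of width $t$ is a sequence $M_1,\dots,M_L$ of nonnegative
integer matrices indexed by $\{0,1\}^t$, called \emph{gates}. Each acts on
$\bigO(1)$ bits and as the identity on the others. Its \emph{value} is the
$(\mathbf0,\mathbf0)$ entry of $M_L\cdots M_1$, which can be computed with
$\bigO(2^tL)$ arithmetic operations.

\begin{lemma}\label{lem:prog}
The following conversions take polynomial time and make the value of the program
equal to the number of satisfying assignments.
\begin{itemize}
\item[(i)] A 3-CNF formula with a path decomposition of width $t$ yields a
program of width $t+1$ whose gates are $(0,1)$-matrices on at most three bits.
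\item[(ii)] A program of width $t$ with entries less than $B$ yields a 3-CNF
formula with a path decomposition of width $t+\bigO(\log B)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Use one bit per slot and scan the bags. Apply
$\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$ when a variable
enters and $\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ when it
leaves. Check each clause by a diagonal gate.

(ii) For each gate $M$, with input bits $\sigma$, create variables for its output
bits $\sigma'$ and for an integer $z\ge0$ of $\lceil\log B\rceil$ bits. Require
$z<M_{\sigma',\sigma}$ by a circuit of size $\bigO(\log B)$, encoded with one
variable per wire. Force the initial and final bits to $0$. The bag for a gate
consists of its variables and the $t$ current bits.
\end{proof}

\begin{remark}\label{rem:iso}
Give the $n$ variables of a satisfiable formula random weights in $[2n]$. With
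probability at least $1/2$, some total weight is attained by exactly one
satisfying assignment \citep{MVV87}. A running sum enforces any prescribed total
at the cost of $\bigO(\log n)$ extra width. Hence $\gamma_\ell<1$ would refute
the pw-SETH for randomized algorithms.
\end{remark}

\subsection{Exterior Algebra}

Take disjoint sets of \emph{colors} $C_1,\dots,C_m$ with $|C_i|=p_i$. For a
vertex set $U$, let $\Lambda_U$ be the algebra with anticommuting, square-zero
generators $\bar\psi_{u,c},\psi_{u,c}$, one pair for each vertex and color.
Elements of even degree are central. For a vector $a$ indexed by $U$, put
$\psi_{a,c}\triangleq\sum_ua_u\psi_{u,c}$, define $\bar\psi_{a,c}$ likewise, and
let
\[
\eta^i_a\triangleq\sum_{c\in C_i}\bar\psi_{a,c}\psi_{a,c},\qquad
\tau_a\triangleq\prod_{c}\bar\psi_{a,c}\psi_{a,c}
=\prod_i\frac{(\eta^i_a)^{p_i}}{p_i!}.
\]
We identify a vertex with its unit vector. Let $\int_v:\Lambda_U\to\Lambda_{U-v}$
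extract the coefficient of $\tau_v$, and let $\int_W$ do so for all $v\in W$. For
a tuple $M=(M^1,\dots,M^m)$ of $U\times U$ matrices, define
\[
\Gamma(M)\triangleq\prod_{i}\prod_{c\in C_i}\prod_{u,v\in U}
\bigl(1+M^i_{u,v}\bar\psi_{u,c}\psi_{v,c}\bigr).
\]
Then $\Gamma(M+M')=\Gamma(M)\Gamma(M')$, and the Leibniz formula gives
$\int_U\Gamma(M)=\prod_i\det(M^i)^{p_i}$. A factor $\tau_v$ in the integrand
deletes row and column $v$. Therefore
\begin{equation}\label{eq:Z}
\ZZ_{\bp}(A)=\int_{[n]}\Gamma(A)\prod_{v\in[n]}(1+\tau_v).
\end{equation}
If $M^i=\lambda aa^\top$ and the other matrices vanish, then $\Gamma(M)$ equals
$\exp(\lambda\eta^i_a)\triangleq\sum_{k\le p_i}(\lambda\eta^i_a)^k/k!$.

Over $\F$, let $\cA_U\subseteq\Lambda_U$ be the commutative algebra generated by
$1$ and all $\eta^i_a$. For $|U|=b$, let $r_\ell(b)$ be the rank of the bilinear
form $(f,g)\mapsto\int_Ufg$ on $\cA_U$.

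\subsection{Tilting Modules}

Let $G$ be a product of groups over $\K$, each of which is $\mathrm{GL}_p$ with
$p<\ell$, $\mathrm{Sp}_{2p}$ with $2p<\ell$, or $\mathrm{SO}_N$ with $N<\ell$.
We use the following facts from \citet[Chapter II.E]{Jan03}. The class of
\emph{tilting} $G$-modules contains the natural modules and their duals, and is
closed under direct sums, tensor products and direct summands. It thus contains
the $k$-th exterior and symmetric powers of these modules for $k<\ell$. The
indecomposable tilting modules $T(\lambda)$ are indexed by dominant weights.

Let $\rho$ and $\rho^\vee$ be the half sums of the positive roots and coroots,
and let $\chi(\mu)$ be the Weyl character. Let $W_\ell$ be generated by the Weyl
group and the translations by $\ell$ times a root, acting by
$x\cdot\lambda=x(\lambda+\rho)-\rho$. The \emph{alcove} $\mathcal C$ consists of
the weights with $0<\langle\lambda+\rho,\alpha^\vee\rangle<\ell$ for all positive
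roots $\alpha$. For our groups, $0\in\mathcal C$.

\begin{theorem}[{\citealp{GM94,AP95}; see \citealp[II.E.12]{Jan03}}]
\label{thm:fusion}
For $\lambda\in\mathcal C$, the module $T(\lambda)$ has character
$\chi(\lambda)$. Its multiplicity as a summand of a tilting module with character
$\sum_{\mu\text{ dominant}}c_\mu\chi(\mu)$ is $\sum_x\det(x)c_{x\cdot\lambda}$,
summed over the $x\in W_\ell$ with $x\cdot\lambda$ dominant.
\end{theorem}

Put $\zeta\triangleq\mathrm e^{\pi\mathrm i/\ell}$. The \emph{quantum dimension}
of a module $X$ with weight spaces $X_\mu$ is
$\qdim X\triangleq\sum_\mu\dim(X_\mu)\zeta^{\langle\mu,2\rho^\vee\rangle}$. It is
multiplicative under tensor products. For the natural modules, the terms of this
sum are
\begin{equation}\label{eq:eig}
\mathrm{GL}_p:\ \zeta^{p+1-2j}\ (j\in[p]),\qquad
\mathrm{Sp}_{2p}:\ \zeta^{\pm(2j-1)}\ (j\in[p]),\qquad
\mathrm{SO}_N:\ \zeta^{2j}\ (|j|<N/2),
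\end{equation}
with one more term $1$ when $N$ is even.

A module is \emph{negligible} if all its endomorphisms have trace $0$. Direct
sums of negligible modules are negligible. So is the tensor product of a
negligible module with any module, as one sees by taking partial traces.

\begin{lemma}\label{lem:growth}
Let $X$ be a fixed tilting module with $\qdim X=\beta>0$.
\begin{itemize}
\item[(i)] $X^{\otimes b}=Y_b\oplus Y'_b$, where $Y'_b$ is negligible and
$\dim Y_b=\bigO(\beta^b)$. If $X$ is graded by submodules, both summands can be
chosen graded.
\item[(ii)] If $X\cong X^*$, then $X^{\otimes2b}$ has a trivial direct summand of
dimension at least $\beta^{2b}/b^{\bigO(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Weyl's formulas, the dimension and the quantum dimension of $\chi(\mu)$ are
\[
\prod_{\alpha>0}\frac{\langle\mu+\rho,\alpha^\vee\rangle}
{\langle\rho,\alpha^\vee\rangle}
\qquad\text{and}\qquad
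\prod_{\alpha>0}\frac{\sin(\pi\langle\mu+\rho,\alpha^\vee\rangle/\ell)}
{\sin(\pi\langle\rho,\alpha^\vee\rangle/\ell)}.
\]
Read the first expression modulo $\ell$. Both are multiplied by $\det(x)$ under
$x\in W_\ell$; for the second, this uses that $\langle\alpha,2\rho^\vee\rangle$
is even for every root $\alpha$. Both vanish if $\ell$ divides some
$\langle\mu+\rho,\alpha^\vee\rangle$, and every other weight is uniquely
$x\cdot\lambda$ with $\lambda\in\mathcal C$. By Theorem~\ref{thm:fusion}, a
tilting module therefore has the same quantum dimension, and the same dimension
modulo $\ell$, as the sum of its summands $T(\lambda)$ with
$\lambda\in\mathcal C$. In particular $\ell$ divides $\dim T(\mu)$ for
$\mu\notin\mathcal C$. Such a module is negligible, because each endomorphism of
an indecomposable module is a scalar plus a nilpotent map.

Decompose each homogeneous component of $X^{\otimes b}$, and let $Y_b$ collect
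the summands with $\lambda\in\mathcal C$. Then $\qdim Y_b=\beta^b$. On
$\mathcal C$ the two products above take finitely many values, all positive, so
$\dim Y_b=\Theta(\beta^b)$. This proves (i).

Since $X^{\otimes b}$ has $b^{\bigO(1)}$ distinct weights, some $T=T(\lambda)$
occurs in $Y_b$ at least $\beta^b/b^{\bigO(1)}$ times. Its dimension is prime to
$\ell$, so the trace splits a trivial summand off $T\otimes T^*$. Now (ii)
follows from $X^{\otimes2b}\cong X^{\otimes b}\otimes(X^{\otimes b})^*$.
\end{proof}

\section{Universality of $\Pi$-DPPs}\label{sec:univ}

In this section we work over $\F$. We show that every element of $\cA_U$ can be
inserted into Eq.~\eqref{eq:Z} by attaching a gadget to $U$. This is least clear
for E-DPPs, where a gadget cannot treat the $p$ copies of the matrix differently.

\begin{definition}
The elements of $\Lambda_U$ that are \emph{realizable at depth $0$} are the
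$\Gamma(M)$ with all $M^i$ symmetric. Those \emph{realizable at depth $d+1$} are
the products of such elements and of elements $\int_v(1+\tau_v)Q$, where
$v\notin U$ and $Q\in\Lambda_{U+v}$ is realizable at depth $d$.
\end{definition}

Unfolding the definition with distinct names for the new vertices gives a
\emph{gadget} for $Q$: a tuple $M$ of symmetric matrices on a set $U\uplus W$
such that $Q=\int_W\Gamma(M)\prod_{v\in W}(1+\tau_v)$. Its graph has a path
decomposition in which each bag consists of $U$ and at most $d$ other vertices.

\begin{theorem}\label{thm:univ}
Fix $\bp$ and $|U|$. Every element of $\cA_U$ is realizable at a depth that does
not depend on $\ell$, and a gadget for it can be found in $\ell^{\bigO(1)}$ time.
\end{theorem}

An element is invertible if and only if its constant term is nonzero. As
$\Lambda_U$ is finite, the inverse is then a power of the element. So products
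and inverses of realizable elements are realizable at the same depth. Every other
step in the next three lemmas adds only a constant to the depth.

\begin{lemma}\label{lem:basic}
If $Q$ is realizable, then so is $\int_vQ$. The following are realizable:
\begin{itemize}
\item[(i)] $\lambda+\prod_i\exp(\eta^i_{a_i})$, for any $\lambda\in\F$ and
vectors $a_1,\dots,a_m$;
\item[(ii)] every polynomial in a single element $\eta^i_a$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z$ be a new vertex. Let $M^i_{z,z}=\delta$ and
$M^i_{u,z}=M^i_{z,u}=(a_i)_u$, with all other entries zero. Then
\[
\int_z\Gamma(M)=\prod_i\prod_{c\in C_i}
\bigl(\delta-\bar\psi_{a_i,c}\psi_{a_i,c}\bigr),\qquad\int_z\tau_z\Gamma(M)=1.
\]
With $\delta=0$ and all $a_i=v$, this realizes $1+(-1)^P\tau_v$. Since
$\tau_v^2=0$, its powers are all the elements $1+\lambda\tau_v$. Hence
$\int_vQ=\int_v(1+\tau_v)(1-\tau_v)Q$ is realizable, and so is every scalar
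$\lambda=\int_v(1+\lambda\tau_v)$. With $\delta=-1$, the elements
$(-1)^P\int_z(1+\lambda\tau_z)\Gamma(M)$ are those in (i).

For (ii), let $p=p_i$ and compute in $\F[\eta]/(\eta^{p+1})$. This ring equals
$\F[u]/(u^{p+1})$ for $u=\exp(\eta)-1$. By (i), $u$ and all $1+\lambda u$ are
realizable. Because $p<\ell$, the truncated logarithm maps the multiplicative
group $1+(u)$ isomorphically onto the additive group $(u)$. The logarithms
$-\sum_{k=1}^p(-\lambda u)^k/k$ for the $\ell-1\ge p$ nonzero values of $\lambda$
span $(u)$, by the Vandermonde determinant. So the elements $1+\lambda u$
generate $1+(u)$. Every element of the ring is a scalar times a power of $u$
times a member of $1+(u)$.
\end{proof}

It remains to realize \emph{sums}. For a new vertex $y$ and $j\in[m]$, put
\[
\theta^j_y\triangleq\frac{(\eta^j_y)^{p_j-1}}{p_j!}
\prod_{i\ne j}\frac{(\eta^i_y)^{p_i}}{p_i!}.
\]
This element is realizable and satisfies $\theta^j_y\eta^j_y=\tau_y$. It
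annihilates every monomial with three or more generators at $y$.

\begin{definition}
An even element $Q\in\Lambda_U$ is \emph{$j$-summable} if some realizable
$R\in\Lambda_{U+y}$ satisfies $\theta^j_yR=\theta^j_y+\tau_yQ$. We call $R$ a
\emph{witness}.
\end{definition}

The condition reads $\theta^j_yR=\theta^j_y(1+\eta^j_yQ)$, so a product of
witnesses is a witness for the sum. The element $1+\lambda\eta^j_y$ is a witness
for $\lambda$. Thus the $j$-summable elements form an $\F$-vector space $\cS_j$
containing the constants. They are realizable, since $Q=\int_y\theta^j_yR$.

Call two indices $i,j\in[m]$ \emph{linked} if $i\ne j$ or $m=1$.

\begin{lemma}\label{lem:gen}
Let $i,j$ be linked and $\eta=\eta^i_a$. Then $\cS_j$ contains an element of the
form $\eta+\lambda_2\eta^2+\lambda_3\eta^3+\cdots$.
\end{lemma}
\begin{proof}
It suffices to find a $j$-summable polynomial in $\eta$ with nonzero linear
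coefficient. If $i\ne j$, put $e=\exp(\eta)$. By Lemma~\ref{lem:basic}(i), the
element $(1+e\exp(\eta^j_y))(1+e)^{-1}$ is realizable. It is a witness for
$e(1+e)^{-1}=\frac12+\frac14\eta+\cdots$.

If $m=1$, then $2\le p=p_1<\ell$, and we drop the superscripts. We have
$\eta_{a\pm y}=\eta+\eta_y\pm h$, where
$h=\sum_c(\bar\psi_{y,c}\psi_{a,c}+\bar\psi_{a,c}\psi_{y,c})$. By
Lemma~\ref{lem:basic}(ii), we can realize
\[
R=\frac{(1+\eta_{a+y})(1+\eta_{a-y})}{(1+\eta)^2}
 =\frac{(1+\eta+\eta_y)^2-h^2}{(1+\eta)^2}.
\]
Now $\theta_y=\frac1p\sum_c\prod_{c'\ne c}\bar\psi_{y,c'}\psi_{y,c'}$, and the
square of the $c$-th term of $h$ is
$-2\bar\psi_{y,c}\psi_{y,c}\bar\psi_{a,c}\psi_{a,c}$. Hence
$\theta_yh^2=-\frac2p\tau_y\eta$, and $R$ is a witness for
\[
\frac2{1+\eta}+\frac{2\eta}{p(1+\eta)^2}=2+\Bigl(\frac2p-2\Bigr)\eta+\cdots.
\]
The linear coefficient is nonzero because $p\not\equiv1\pmod\ell$.
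\end{proof}

\begin{lemma}\label{lem:inv}
If $i,j$ are linked and $Q\in\cS_j$ is invertible, then $Q^{-1}\in\cS_i$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gen} over $U+y$ to obtain a $j$-summable element
$\nu=\eta^i_y+\lambda_2(\eta^i_y)^2+\cdots$. Then $Q+\nu$ is $j$-summable over
$U+y$, so $R=(Q+\nu)Q^{-1}$ is realizable. It satisfies
$\theta^i_yR=\theta^i_y+\tau_yQ^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We obtain products from inverses, as in Hua's identity. Let $Q\in\cS_j$ have
constant term $2$, and let $i$ be linked to $j$. Both $Q$ and $1-Q$ are
invertible, so $\cS_i$ contains $Q^{-1}+(1-Q)^{-1}=(Q-Q^2)^{-1}$. Applying
Lemma~\ref{lem:inv} again gives $Q^2\in\cS_j$. Shifting by constants shows that
$\cS_j$ is closed under all squares. As $\ell$ is odd, it is closed under
products.

Every invertible even element is a polynomial in its own inverse. So
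Lemma~\ref{lem:inv} now shows that all $\cS_j$ coincide. By Lemma~\ref{lem:gen},
this algebra contains every $\eta=\eta^i_a$, since $\eta$ is a polynomial in
$\eta+\lambda_2\eta^2+\cdots$. It therefore contains $\cA_U$.

Linear combinations do not increase the depth of witnesses, and a multiplication
adds a constant. The polynomials just used have degree at most $P|U|$, and
$\cA_U$ is spanned by products of at most $P|U|$ generators. So the depth is
bounded by some $d$ independent of $\ell$. Finally, the algebras on at most
$|U|+d$ vertices have $\ell^{\bigO(1)}$ elements. We can thus list the realizable
elements depth by depth, by breadth-first search under multiplication. Each is
found as a product of $\ell^{\bigO(1)}$ factors, so its gadget has size
$\ell^{\bigO(1)}$.
\end{proof}

\section{Rank across a Separator}\label{sec:rank}

We next bound from below the amount of information that $b$ vertices carry.

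\begin{theorem}\label{thm:rank}
For fixed $\ell$ and $\bp$, and $b$ divisible by $4$, we have
$r_\ell(b)\ge\beta_\ell(\bp)^b/b^{\bigO(1)}$.
\end{theorem}

The algebra $\cA_U$ and its form are tensor products over $i\in[m]$. We may
therefore assume that $m=1$ and write $p=p_1$. To cover all $p<\ell$ at once, we
pass to commuting variables. Put
\[
(N,p')\triangleq\begin{cases}(\ell-2p,\ p)&\text{if }p\le\frac{\ell-1}2,\\
(2\ell-2p,\ p-\frac{\ell-1}2)&\text{otherwise,}\end{cases}
\]
so that $1\le N<\ell$ and $N\equiv-2p\pmod\ell$. Give each $u\in U$ a vector
$x_u$ of $N$ variables, and put $x_a=\sum_ua_ux_u$ and $|x|^2=x\cdot x$. Let $\E$
denote expectation under independent standard Gaussians. Let $\E_p$ apply $\E$ to
the part of a polynomial that has degree exactly $2p$ in each $x_u$. Gaussian
moments are integers, so $\E_p$ is also defined over $\K$. It is invariant under
$\mathrm O_N(\K)$, because on the degree-$2p$ polynomials in one vector it equals
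$\Delta^p/(2^pp!)$, where $\Delta$ is the Laplacian.

The next lemma is in the spirit of the congruence of \citet{Gly10} for
$\det^{\ell-1}$.

\begin{lemma}\label{lem:boson}
For integer vectors $a_1,\dots,a_k$, we have
$\int_U\prod_j\eta_{a_j}\equiv\E_p\prod_j(-\frac12|x_{a_j}|^2)\pmod\ell$.
\end{lemma}
\begin{proof}
With formal variables $t_j$ and $s_u$, let $Y=\sum_jt_ja_ja_j^\top$ and
$D=\det(I+\diag(s)Y)$. The left side is the coefficient of $t_1\cdots t_k$ in
$\int_U\Gamma(Y)=\det(Y)^p$. The Gaussian integral
\[
\E\exp\Bigl(-\tfrac12\sum_{u,v}\sqrt{s_us_v}\,Y_{u,v}\,x_u\cdot x_v\Bigr)
=D^{-N/2}
\]
shows that the right side is the coefficient of $t_1\cdots t_k\prod_us_u^p$ in
$D^{-N/2}$. Write $D^{-N/2}=D^pH^\ell$, where $H$ is $D^{-1/2}$ or $D^{-1}$. This
$H$ is a power series in $s$ over $\mathbb Z[\frac12][t]$ with constant term $1$.
Modulo $\ell$, each other term of $H^\ell$ is divisible by some $s_u^\ell$. As
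$p<\ell$, we may replace $D^{-N/2}$ by $D^p$. Since $D$ is multilinear in $s$,
the coefficient of $\prod_us_u^p$ in $D^p$ is $\det(Y)^p$.
\end{proof}

Let $S^d$ be the space of homogeneous polynomials of degree $d$ in one vector
$x$. Over $\K$, define the tilting $\mathrm{SO}_N$-module
\[
X\triangleq\bigoplus_{d=0}^{p}S^d\ \oplus\ \bigoplus_{d=0}^{p-1}|x|^{2(p-d)}S^d.
\]

\begin{lemma}\label{lem:nondeg}
The form $(f,g)\mapsto\E_p(fg)$ is nondegenerate on $X$.
\end{lemma}
\begin{proof}
The form pairs degree $d$ with degree $2p-d$. So it suffices to show, for
$d\le p$, that $B(f,g)=\E(|x|^{2(p-d)}fg)$ has Gram determinant prime to $\ell$
on the monomials of $S^d$. We compare $B$ over $\mathbb Q$ with the Fischer
product $\langle f,g\rangle=f(\partial)g$. The Gram matrix of the latter is
diagonal, and its entries are products of factorials of numbers at most $d<\ell$.

We have $S^d=\bigoplus_{k+2j=d}|x|^{2j}H_k$, where $H_k$ consists of the harmonic
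polynomials in $S^k$. This decomposition is orthogonal for both forms, and
$\E(hh')=\langle h,h'\rangle$ on $H_k$ \citep[see][Chapter~5]{ABR01}. Put
$c_{k,j}=\prod_{e=0}^{j-1}(N+2k+2e)$. For $h,h'\in H_k$,
\[
B(|x|^{2j}h,|x|^{2j}h')=c_{k,p-k}\langle h,h'\rangle,\qquad
\langle|x|^{2j}h,|x|^{2j}h'\rangle=2^jj!\,c_{k,j}\langle h,h'\rangle.
\]
The first identity follows from $\E(|x|^2f)=(N+\deg f)\E f$ for homogeneous $f$.
The second follows from $\Delta(|x|^{2j}h)=2j(N+2k+2j-2)|x|^{2j-2}h$. Each factor
$N+2k+2e$ that occurs has $0\le k+e<p$. It is congruent to $2(k+e-p)$ and is thus
prime to $\ell$. The ratio of the two Gram determinants is therefore a ratio of
integers prime to $\ell$.
\end{proof}

\begin{lemma}\label{lem:qdim}
We have $\qdim X=\beta_\ell(p)$. Moreover, $\beta_\ell(\frac{\ell-1}2)=\ell$.
\end{lemma}
\begin{proof}
Consider the palindromic polynomial
\[
R(t)=\sum_{k=0}^{2p'}R_kt^k\triangleq
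\prod_{j=1}^{p'}(1+\zeta^{2j-1}t)(1+\zeta^{1-2j}t),\qquad R(1)=\beta_\ell(p').
\]
The numbers $\zeta^{2j}$ with $|j|<N/2$ are the $\ell$-th roots of unity other
than $-\zeta^{\pm(2j-1)}$ for $j\in[p']$. When $p'=\frac{\ell-1}2$, this gives
$R(t)=(1-t^\ell)/(1-t)$, which proves the second claim. In general,
Eq.~\eqref{eq:eig} shows that $\sum_d\qdim(S^d)t^d$ equals $R(t)/(1-t^\ell)$ for
odd $N$, with a further factor $1/(1-t)$ for even $N$. We obtain $\qdim X$ by
multiplying this series by $(1+t)/(1-t)$ and taking the coefficient of $t^p$.

For odd $N$ the result is $R_p+2\sum_{k<p}R_k=R(1)$. For even $N$ we have
$2p'\le p$, and the result is
$\sum_kR_k(2(p-k)+1)=(2(p-p')+1)R(1)=\ell R(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:boson}, $r_\ell(b)$ is the rank of $\E_p(fg)$ on the
$\K$-algebra generated by the $|x_a|^2$, or equivalently by the $x_u\cdot x_v$.
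In odd characteristic, these inner products generate all
$\mathrm O_N(\K)$-invariant polynomials \citep{DCP76}. It is thus enough to bound
the rank on the $\mathrm O_N$-invariants of $X^{\otimes b}$.

By Lemma~\ref{lem:nondeg}, $X$ is self-dual. By Lemmas~\ref{lem:growth}(ii)
and~\ref{lem:qdim}, $X^{\otimes b/2}$ has a trivial $\mathrm{SO}_N$-summand of
dimension $k\ge\beta_\ell(p)^{b/2}/b^{\bigO(1)}$. Its coordinate functionals are
invariant, so the nondegenerate form represents them by invariant vectors. Hence
the form has rank at least $k$ on the $\mathrm{SO}_N$-invariants. A reflection
splits these invariants into two orthogonal eigenspaces. On one of them, say $J$,
the rank is at least $k/2$. Then $J\otimes J\subseteq X^{\otimes b}$ consists of
$\mathrm O_N$-invariants, and the form has rank at least $k^2/4$ on it.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
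For positive definite integer matrices, the following hold.
\begin{itemize}
\item[(i)] The optimal base of $\ZZ_{\bp}\bmod\ell$ is at least
$\beta_\ell(\bp)^{\gamma_\ell}$.
\item[(ii)] If $\ZZ_{\bp}$ can be computed exactly in
$c^w|\mathcal I|^{\bigO(1)}$ time whenever all entries with $|u-v|>w$ vanish,
where $c\ge1$, then $c\ge(4^P)^{\gamma_0}$.
\end{itemize}
\end{theorem}

\subsection{Computation Modulo a Prime}

\begin{lemma}\label{lem:red}
Fix positive integers $b$ and $s$. Suppose we are given a prime $\ell$ with
$r_\ell(b)\ge2^s$ and a 3-CNF formula $\phi$ with a path decomposition of width
$t$. In $(|\phi|\ell)^{\bigO(1)}$ time we can construct positive definite integer
matrices for which $\ZZ_{\bp}$ is congruent modulo $\ell$ to the number of
satisfying assignments, together with a path decomposition of width
$tb/s+\bigO(1)$. The hidden constants do not depend on $\ell$.
\end{lemma}
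\begin{proof}
Let $|U|=b$. By Gaussian elimination, find $f_\sigma,g_\sigma\in\cA_U$ for
$\sigma\in\{0,1\}^s$ such that $\int_Uf_\sigma g_{\sigma'}$ is $1$ if
$\sigma=\sigma'$ and $0$ otherwise. Put
$\tilde f_\sigma=f_\sigma\prod_{v\in U}(1-\tau_v)\in\cA_U$.

Take the program of Lemma~\ref{lem:prog}(i) and divide its bits into groups of
$s$, adding idle bits if needed. Each group has a current \emph{block}, which is
a copy of $U$. We form a product of factors as follows.
\begin{itemize}
\item \textbf{Step 1.} Include $\tilde f_{\mathbf0}$ on each initial block.
\item \textbf{Step 2.} Process the gates in order. Suppose a gate $M$ touches
$k\le3$ groups, with current blocks $U_1,\dots,U_k$. Replace these by new blocks
$U'_1,\dots,U'_k$, and include
\[
\sum_{\sigma,\sigma'\in(\{0,1\}^s)^k}M_{\sigma',\sigma}
\prod_{j\in[k]}g_{\sigma_j}(U_j)\,\tilde f_{\sigma'_j}(U'_j).
\]
\item \textbf{Step 3.} Include $g_{\mathbf0}$ on each final block.
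\end{itemize}
Each factor lies in $\cA_{U'}$ for a set $U'$ of at most $6b$ vertices, so it has
a gadget by Theorem~\ref{thm:univ}. Give the gadgets disjoint sets of new
vertices, and let $A$ be the sum of their tuples of matrices.

In Eq.~\eqref{eq:Z}, integrating over the new vertices leaves our product. The
factors $1+\tau_v$ on the blocks turn each $\tilde f$ into $f$. Integrating over
a block then forces the indices of its $f$ and its $g$ to agree. Hence
$\ZZ_{\bp}(A)$ is the value of the program in $\F$.

To obtain a path decomposition, concatenate those of the gadgets and add all
current blocks to each bag. The width is $b\lceil(t+1)/s\rceil+\bigO(1)$.
Finally, lift the entries to $\{0,\dots,\ell-1\}$ and add $n\ell I$, where $n$ is
the order of the matrices. They become diagonally dominant, hence positive
definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $s=\lfloor\log r_\ell(b)\rfloor$. By Lemma~\ref{lem:red}, an algorithm with
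base $c$ gives $\gamma_\ell\le(b/s)\log c$. By Theorem~\ref{thm:rank},
$s/b\ge\log\beta_\ell(\bp)-o(1)$ as $b$ grows through multiples of $4$.
\end{proof}

We record two consequences that do not involve $\gamma_\ell$.

\begin{corollary}\label{cor:dich}
Fix an odd prime $\ell$ and an integer $p\ge1$. For positive definite integer
matrices, $\sum_S\det(A_{S,S})^p\bmod\ell$ is computable in polynomial time if
$p\equiv1\pmod{\ell-1}$, and is $\mathsf{Mod}_\ell\mathsf P$-hard otherwise.
\end{corollary}
\begin{proof}
In the first case the sum is congruent to $\det(A+I)$. In the second, reduce $p$
to the range $2\le p<\ell$ and apply Lemma~\ref{lem:red} to a decomposition with
one bag.
\end{proof}

\begin{corollary}\label{cor:summary}
Let $|U|=b$, and let $A$ and $A'$ range over tuples of symmetric matrices whose
vertex sets meet exactly in $U$. If a summary of $A$ determines
$\ZZ_{\bp}(A+A')\bmod\ell$ for every $A'$, then it must take at least
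$\ell^{r_\ell(b)}$ different values.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:univ}, for any $f,g\in\cA_U$ we may take gadgets $A$ for
$f\prod_{v\in U}(1-\tau_v)$ and $A'$ for $g$. Then $\ZZ_{\bp}(A+A')=\int_Ufg$,
and there are $\ell^{r_\ell(b)}$ different functionals $g\mapsto\int_Ufg$.
\end{proof}

\subsection{Exact Computation for Banded Matrices}

\begin{lemma}\label{lem:band}
Given $\ell$ and symmetric integer matrices $A$ with a path decomposition of
width $w$, we can compute $\ZZ_{\bp}(A)\bmod\ell$ in polynomial time with an
oracle for $\ZZ_{\bp}$ on positive definite integer matrices of bandwidth $w+1$.
\end{lemma}
\begin{proof}
Let there be $L$ bags. We define matrices $B$ on the cells of a $(w+1)\times2L$
grid. For each vertex $v$ of the $j$-th bag, place a copy of $v$ in column
$2j-1$, in the row given by its slot. If a cell $z$ lies between two consecutive
copies $u,u'$ of a vertex, set $B^i_{z,u}=B^i_{u,z}=1$ and
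$B^i_{z,u'}=B^i_{u',z}=-1$ for all $i$. Place each nonzero entry of $A^i$ once,
symmetrically, on copies in a common column. Give unused cells diagonal entry
$1$. In column-by-column order the bandwidth is at most $w+1$.

Let $F$ be the set of all cells except the first copy of each vertex. Then
\[
\sum_{S\supseteq F}\prod_i\det(B^i_{S,S})^{p_i}
=\int\Gamma(B)\prod_{v\notin F}(1+\tau_v)=\pm\ZZ_{\bp}(A),
\]
with a known sign. Indeed, integrating over a connecting cell $z$ gives
$(-1)^P\tau_{u-u'}$, and $\int_{u'}\tau_{u-u'}Q$ is $Q$ with $u'$ replaced
by $u$.

Add a large multiple of $\ell I$ to each $B^i$ to make it positive definite. This
preserves the left side modulo $\ell$. We extract that side by interpolation, as
in \citet[Section~3.1]{OM21}. Scale the rows and columns of $B^1$ in $F$ by a
positive integer $x$, which preserves definiteness and bandwidth. Then
$\ZZ_{\bp}$ becomes a polynomial in $x$ of degree $2p_1|F|$, and its leading
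coefficient is the required sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\epsilon\in(0,1)$. Since $\beta_\ell(\bp)\to4^P$ as $\ell\to\infty$,
Theorem~\ref{thm:rank} gives $\ell_1$, $b$ and $s$ with $r_{\ell_1}(b)\ge2^s$ and
$s/b\ge2P-\epsilon$. The algebra $\cA_U$ is generated by the $\eta^i_u$ and
$\eta^i_{u+v}$. So $r_\ell(b)$ is the rank modulo $\ell$ of one fixed integer
matrix, indexed by the monomials in these elements. Hence $r_\ell(b)\ge2^s$ for
all primes $\ell$ above some constant.

Given a formula with $n$ variables, apply Lemmas~\ref{lem:red}
and~\ref{lem:band} for the first $n+1$ such primes. The Chinese remainder theorem
recovers the number of satisfying assignments. Thus
$\gamma_0\le(b/s)\log c\le(\log c)/(2P-\epsilon)$.
\end{proof}

\section{Matching Algorithms}\label{sec:upper}

\subsection{Parameterization by Pathwidth}

\begin{theorem}\label{thm:upper}
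For rational matrices, the optimal base of $\ZZ_{\bp}$ is at most
$(4^P)^{\gamma_0}$. For symmetric integer matrices, the optimal base of
$\ZZ_{\bp}\bmod\ell$ is at most $\beta_\ell(\bp)^{\gamma_\ell}$.
\end{theorem}

\begin{proof}
We evaluate Eq.~\eqref{eq:Z} along the decomposition, identifying each vertex
with its slot. The state is an element $Q\in\Lambda_{[w+1]}$, initially $1$. When
a vertex $v$ leaves, we multiply $Q$ by the factor of $\Gamma(A)$ for each pair
$\{u,v\}$ with $u$ still present, including $u=v$. We then replace $Q$ by
$\int_v(1+\tau_v)Q$. The final constant term is $\ZZ_{\bp}(A)$.

Divide the slots into blocks of constant size $b$, adding idle slots if needed.
Ordered multiplication identifies the algebra with the tensor product of the
algebras of the blocks. In homogeneous bases, each step acts on at most two
tensor factors, with signs that depend only on the total parity of the factors
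between them. This parity can be computed into one extra bit before the step and
erased afterwards. So the computation is a sequence of matrices, each acting on
$\bigO(1)$ bits.

\emph{Exact computation.} With $b=1$ there are $2P(w+1)+1$ bits, which gives a
$4^{Pw}|\mathcal I|^{\bigO(1)}$-time algorithm. Let $D$ be a common denominator
of the entries. The integer $D^{Pn}\ZZ_{\bp}(A)$ is determined by its residues
modulo polynomially many primes of polynomial magnitude that do not divide $D$.
Modulo each of them, the computation is a local program.
Lemma~\ref{lem:prog}(ii) turns it into a formula of width
$2Pw+\bigO(\log|\mathcal I|)$, which proves the first claim.

\emph{Computation modulo $\ell$.} Work over $\K$. Split each $C_i$ with
$p_i>\frac{\ell-1}2$ into two classes, one of size $\frac{\ell-1}2$; each other
$C_i$ forms one class. For a class of size $p$, let $\mathrm{Sp}_{2p}$ act on its
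$2p$ generators at every slot simultaneously, fixing
$\sum_c\bar\psi_{a,c}\psi_{a,c}$ for all $a$. Let $G$ be the product of these
groups. A symmetric matrix is a linear combination of matrices $aa^\top$, so
every factor by which we multiply is $G$-invariant. As $G$ acts with determinant
$1$, it fixes $\tau_v$ and commutes with $\int_v$. Thus all steps are
$G$-equivariant.

The algebra of one slot is a tilting module. Its quantum dimension is
$\beta=\beta_\ell(\bp)$, by Eq.~\eqref{eq:eig} and the second claim of
Lemma~\ref{lem:qdim}. Decompose the algebra of each block as $Y_b\oplus Y'_b$ by
Lemma~\ref{lem:growth}(i), respecting degrees. Let $\pi$ be the tensor product of
the projections onto $Y_b$. It is equivariant, and its kernel is negligible.

We claim that applying $\pi$ after every step does not change the answer. Insert
these projections one at a time. At the point of an insertion, the state $Q$ is
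an invariant vector, and the remaining computation is an invariant functional
$\varphi$. The answer decreases by $\varphi(Q-\pi Q)$. This is the trace of the
endomorphism $z\mapsto\varphi(z)(Q-\pi Q)$ of $\ker\pi$, so it is $0$.

Each block now needs only $\lceil\log\dim Y_b\rceil\le b\log\beta+\bigO(1)$ bits,
where the constant does not depend on $b$. The decomposition of a block is a
fixed object, defined over a finite extension of $\F$. We store coordinates with
respect to an $\F$-basis of this extension in a constant number of further bits.
For any $\epsilon>0$ and large $b$, we obtain a local program modulo $\ell$ of
width $(\log\beta+\epsilon)w+\bigO(1)$. It can be evaluated directly, or passed
to Lemma~\ref{lem:prog}(ii), which proves the second claim.
\end{proof}

\subsection{Parameterization by Treewidth}

\begin{theorem}\label{thm:tree}
Given a tree decomposition of width $w$, we can compute $\ZZ_{\bp}\bmod3$ for
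symmetric integer matrices in $3^{Pw}|\mathcal I|^{\bigO(1)}$ time. We can
compute $\ZZ_{\bp}$ exactly in
$2^{(\omega+\epsilon)Pw}|\mathcal I|^{\bigO(1)}$ time for any $\epsilon>0$, where
$\omega$ is the matrix multiplication exponent.
\end{theorem}

Since $\beta_3(\bp)=3^P$ for $p_i\in\{1,2\}$, the first base is optimal if
$\gamma_3=1$. The second is optimal if $\gamma_0=1$ and $\omega=2$.

\begin{proof}
On a tree decomposition, the only new operation is to multiply the states of two
children. In an exterior algebra with $k$ generators this takes
$2^{(\omega+\epsilon)k/2}$ time up to polynomial factors
\citep[Theorem~11 of the arXiv version]{Wlo19}. After clearing denominators, this
gives the second claim.

For symmetric $A$, the determinant is congruent modulo $3$ to the coefficient of
$\prod_vx_v^2$ in
\[
\prod_v(1+A_{v,v}x_v^2)\prod_{u<v}(1-A_{u,v}x_ux_v-A_{u,v}^2x_u^2x_v^2).
\]
Indeed, both are sums over covers by loops, doubled edges and undirected cycles.
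A cycle of length $k\ge3$ has coefficient $2(-1)^{k-1}\equiv(-1)^k$ in the
determinant. We may therefore run the dynamic program with one commuting variable
$x_{v,c}$ per slot and color, subject to $x_{v,c}^3=0$, and with
$\prod_cx_{v,c}^2$ in place of $\tau_v$. To multiply two homogeneous elements in
$k$ variables, first multiply them modulo the relations $x^3=x$. This is done by
evaluation and interpolation on $\F^k$, one variable at a time, in
$3^kk^{\bigO(1)}$ time. Then discard the terms whose degree has dropped.
\end{proof}

\section{Extension to Nonsymmetric Matrices}\label{sec:nonsym}

A \emph{P-matrix} is a matrix whose principal minors are all positive. Define
\[
\alpha_\ell(\bp)\triangleq\prod_{i\in[m]}\prod_{j=1}^{p_i}
\Bigl(2+2\cos\frac{(p_i+1-2j)\pi}{\ell}\Bigr).
\]

\begin{theorem}\label{thm:nonsym}
For arbitrary integer matrices, and also for integer P-matrices, the optimal base
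of $\ZZ_{\bp}\bmod\ell$ is $\alpha_\ell(\bp)^{\gamma_\ell}$.
\end{theorem}
\begin{proof}
Let $G=\prod_i\mathrm{GL}_{p_i}$. Its $i$-th factor acts on
$(\psi_{v,c})_{c\in C_i}$ by the natural module and on
$(\bar\psi_{v,c})_{c\in C_i}$ by the dual. The algebra of one vertex is a
self-dual tilting module of quantum dimension $\alpha_\ell(\bp)$, by
Eq.~\eqref{eq:eig}. The elements
$\eta^i_{a,a'}\triangleq\sum_{c\in C_i}\bar\psi_{a,c}\psi_{a',c}$ are invariant,
and $\Gamma(A)=\prod_{i,u,v}\exp(A^i_{u,v}\eta^i_{u,v})$. So the proof of
Theorem~\ref{thm:upper} applies with this $G$ and gives the upper bound.

For the lower bound, allow nonsymmetric gadgets, and let $\cA_U$ be generated by
all $\eta^i_{a,a'}$. In Section~\ref{sec:univ}, read each vector as a pair
$(a,a')$ and each vertex $y$ as $(y,y)$. In Lemma~\ref{lem:basic}, set
$M^i_{u,z}=(a_i)_u$ and $M^i_{z,u}=(a'_i)_u$. All identities in that section
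remain valid, so Theorem~\ref{thm:univ} holds for the new $\cA_U$.

Next, the $G$-invariants of $\Lambda_U\otimes\K$ lie in $\cA_U\otimes\K$. To see
this, note that $\Lambda_U\otimes\K$ is a direct sum of tensor products of
exterior powers of degree less than $\ell$. Each summand is a split quotient of a
tensor product of natural modules and their duals. The invariants of such a
tensor product are spanned by complete contractions \citep{DCP76}, and these map
to products of the $\eta^i_{u,v}$, up to sign.

The form $\int_Ufg$ is invariant and nondegenerate on $\Lambda_U$. As in the
proof of Theorem~\ref{thm:rank}, Lemma~\ref{lem:growth}(ii) shows that its rank
on the invariants is at least $\alpha_\ell(\bp)^b/b^{\bigO(1)}$ for even $b=|U|$.
The proof of Lemma~\ref{lem:red} now gives the lower bound. Its output is
diagonally dominant with positive diagonal, so it consists of P-matrices.
\end{proof}

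\section{Concluding Remarks and Open Questions}

We determined the optimal base for normalizing $\Pi$-DPPs of bounded pathwidth,
exactly and modulo every odd prime, in terms of the optimal base for \#3-SAT. The
following questions remain.
\begin{itemize}
\item\textbf{Q1.} Are the same bases attainable for treewidth? We showed this for
symmetric matrices modulo $3$, and for the exact value if $\omega=2$.
\item\textbf{Q2.} What are the optimal bases modulo $2$ and modulo prime powers?
Section~\ref{sec:univ} divides by $2$, and the negligible summands of
Section~\ref{sec:upper} are only known to contribute $0$ modulo $\ell$.
\item\textbf{Q3.} Can a product of three positive semi-definite DPPs be
\emph{approximately} normalized with a base below $64$? Our reductions depend on
exact residues and do not exclude this.
\end{itemize}

\end{document}
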